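# What a Compression Ratio Buys: The Exact Reliability of Cooperative Learning with Compressed Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative learning with compressed beliefs, $n$ agents look for the best of $m$ hypotheses, and a compressor is graded by a mean-square ratio $\omega$. We ask what this ratio says about the discrete task of naming the best hypothesis. We answer for independently drawn, conflicting likelihoods when $\ln^3m\ll n\le m$. If $\omega\ln m\to\infty$, one message per agent from any compressor, followed by negligible further communication, gives error probability at most $m^{-(1-o(1))\omega/(1-\omega)}$. No interactive protocol with the same number of bits has a better exponent than the best compressor. On a broadcast channel, a fixed error probability $\eta$ costs
$$(1+o(1))\,\frac{\sigma^2}{2v}\,\frac{nm}{\ln m}\,\log_2\frac1\eta$$
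bits, where $\sigma^2$ and $v$ are the variance and the sub-Gaussian constant of the local scores. In particular, a vanishing number of bits per agent and hypothesis suffices.

## I. Introduction

Non-Bayesian learning lets a network select the hypothesis that best explains its members' private observations [2], [3]. For large hypothesis sets, Toghani and Uribe [1] compress the exchanged log-beliefs by the error-feedback method of [4]. They allow conflicting hypotheses, so the group's best hypothesis need not be any agent's favorite. They also admit any operator satisfying
$$\mathbb E\|Q(\mathbf x)-\mathbf x\|^2\le(1-\omega)\|\mathbf x\|^2.\tag{1}$$
On randomly generated likelihoods, they observe large savings in bits and explore how these vary with $\omega$ and $m$.

Criterion (1) comes from optimization, where every coordinate of the answer matters. A learning network only has to find one exceptional coordinate. We therefore ask: *is $\omega$ the right measure of a compressed belief, and how much reliability does a given $\omega$ buy?*

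Earlier work on social learning does not settle this. The guarantee in [1] becomes nontrivial only after at least $1/\omega$ rounds. By then each agent has sent at least $m$ bits with any of the operators listed there. The sharper gossip analysis in [5] retains the factor $1/\omega$. The quantized rule in [6] excludes conflicts. The precise error analyses in [7], [8] fix the hypothesis set and let time grow.

In communication complexity, worst-case instances contain set disjointness, which costs $\Omega(nm)$ point-to-point bits [9]. For a fixed number of independent lists, Fagin [10] obtains the order $m^{1-1/n}$ in a restricted access model. Bounds for arbitrary protocols are known for intersections of independent sets [11], [12]. The rate–distortion problem in [13] seeks the agent with the largest value, rather than the maximizer of a sum.

Closest to our setting is the search for a planted coordinate with a shifted mean. Braverman et al. [14] prove interactive lower bounds for it, up to constant or logarithmic factors. At the signal strength of our optimum, these suggest the order $nm/\ln m$. Amiraz et al. [15] give sublinear protocols for stronger signals. Our instances have no planted coordinate, and the optimum is an extreme value, as in the random energy model [16]. To our knowledge, neither the error exponent nor the leading constant has been determined.

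This paper makes three contributions:

- We show that every operator with ratio $\omega$, used as a black box, yields the error exponent $\omega/(1-\omega)$.
- We prove a matching converse for all interactive protocols. The optimal exponent is thus determined by Shannon's quadratic distortion–rate function.
- We locate the threshold for learning at order $nm/\ln m$ bits and find the limiting optimal error throughout that window.

Section II states the model and results. Sections III and IV prove them, using lemmas established in the Appendix. Section V gives examples, and Section VI concludes.

**Notation:** All limits are as $m\to\infty$, with $n\le m$ and $n/\ln m\to\infty$. Positive constants $c,C$ do not depend on $m$ and may change between lines. The standard Gaussian upper tail is $\bar\Phi$. Mutual information is in bits unless stated otherwise.

## II. Problem Setup and Main Results

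**Social Learning Problem:** Agent $i$ observes i.i.d. signals with law $f_i$. It privately holds likelihoods $\ell_i(\cdot|\theta)$ for $\theta\in\Theta=\{1,\dots,m\}$. As in [1], the goal is
$$\theta^\star=\arg\min_{\theta}\ \frac1n\sum_{i=1}^nD_{\rm KL}\big(f_i\,\|\,\ell_i(\cdot|\theta)\big).$$

**Random Instances:** We formalize the experiments of [1] as follows. Signal alphabets have between $2$ and $d$ symbols, and the $f_i$ are arbitrary. The likelihoods are drawn independently from a fixed bounded density on the probability vectors with all entries at least $\alpha>0$. Define the *scores*
$$X_i(\theta)=\frac{\mathbb E\,D_{\rm KL}(f_i\|\ell_i(\cdot|\theta))-D_{\rm KL}(f_i\|\ell_i(\cdot|\theta))}{\ln(1/\alpha)},\qquad S(\theta)=\sum_iX_i(\theta).$$
Then $\theta^\star$ maximizes $S$. The vector $\mathbf X_i$ is the long-run limit of agent $i$'s private log-belief, centered and rescaled. We use only the following properties.

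**Assumption 1.** The scores are independent. For every $\theta$, $X_i(\theta)$ has a known law $P_i$ such that:

(a) $P_i$ has mean zero and is supported on an interval of length one;

(b) $P_i$ gives mass at most $C_0\sqrt r$ to every interval of length $r$.

Appendix A verifies these properties. It also shows that the results persist when the $f_i$ are unknown and each agent has polynomially many observations. By (b), $\theta^\star$ is almost surely unique, and $V\triangleq\sum_i\operatorname{Var}P_i$ lies in $[cn,n]$. Error probabilities are averaged over the instance.

**Communication Model:** Protocols may use any number of rounds, as well as private and public randomness. The next speaker and the stopping time are determined by earlier bits and public randomness, so silence carries no information. All agents finally output a common $\hat\theta$.

On a *broadcast channel*, each bit is heard by everyone and counted once. On a *network*, each bit crosses one link. Lower bounds for the broadcast channel therefore hold on every network. A *leader* is an agent adjacent to all others, as in a star or complete graph.

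**Compression Operator:** We say that independently randomized operators $Q_1,\dots,Q_n$ have ratio $\omega$ if
$$\sum_i\mathbb E\|Q_i(\mathbf X_i)-\mathbf X_i\|^2\le(1-\omega)mV.\tag{2}$$
This is implied by (1). At $R$ bits per agent and hypothesis, the best ratio is asymptotically
$$\omega^\star(R)=\sup\Big\{\frac1V\sum_i\mathbb E\big[\mathbb E(X_i|U_i)^2\big]:\ \sum_iI(X_i;U_i)\le nR\Big\}.$$
Here $X_i\sim P_i$, and $U_i$ is an arbitrary observation of $X_i$. If all $P_i$ equal a law with variance $\sigma^2$ and quadratic distortion–rate function $D$, then $\omega^\star(R)=1-D(R)/\sigma^2$.

**Main Algorithm:** The compressed beliefs serve only to draw up a shortlist, which is then pruned in stages, as in sequential sparse recovery [17]. For $0<u<m$, define the level $\tau_u$ by $m\,\mathbb P(S(\theta)>\tau_u)=u$.

> **Algorithm 1: Learning from Compressed Beliefs by Shortlisting**
>
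> **Input:** operators with ratio $\omega$, tolerance $\varepsilon$, and $h=\frac{\omega}{1-\omega}\ln m$.
>
> 1. Agent $i$ shuffles $\mathbf X_i$ by its own public random permutation, applies $Q_i$, and sends the result. The leader undoes the shuffle and obtains $\mathbf Z_i$.
> 2. The leader computes $Y_i(\theta)=\mathbb E[X_i(\theta)|Z_i(\theta)]$ and $\hat S(\theta)=\beta\sum_iY_i(\theta)$, where $\beta\in(0,1]$ solves $(2\beta-\beta^2)\sum_i\mathbb EY_i(\theta)^2=\omega V$.
> 3. The leader keeps $\Theta_0=\{\theta:\hat S(\theta)>\varepsilon\omega\tau_h\}$.
> 4. Groups of agents of doubling size report the signs of their scores on the current list. The leader prunes it by the same kind of test (Appendix C).
> 5. All agents report accurate scores on the remaining list.
>
> **Output:** the best remaining hypothesis.

**Theorem 1 (Black-Box Compression).** *Let Assumption 1 hold on a network with a leader. Suppose the operators have ratio $\omega$ and use $B$ bits in total in expectation, where*
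$$\omega\le1-c,\qquad\omega\ln m\to\infty,\qquad n\omega^2/\ln m\to\infty.\tag{3}$$
*If $\varepsilon\to0$ slowly enough, Algorithm 1 uses $(1+o(1))B$ bits in expectation, and*
$$\mathbb P(\hat\theta\ne\theta^\star)\le m^{-(1-o(1))\,\omega/(1-\omega)}.$$

The last condition in (3) follows from the second when $n\ge\ln^3m$. For fixed $\omega$, it requires only $n\gg\ln m$.

**Theorem 2 (Optimal Error Exponent).** *Let Assumption 1 hold. Suppose $R=O(1)$, $R\ln m\to\infty$, and $nR^2/\ln m\to\infty$. On the broadcast channel, and on every network with a leader, the least error probability achievable with $nmR$ expected bits is*
$$m^{-(1+o(1))\,\omega^\star(R)/(1-\omega^\star(R))}.$$
*For identically distributed scores, the exponent is $\sigma^2/D(R)-1$.*

The remaining window is $R\asymp1/\ln m$. It is governed by the sub-Gaussian constants
$$v_i=\sup_{t\ne0}\ 2t^{-2}\ln\mathbb Ee^{tX_i}.$$

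**Assumption 2.** We have $n/\ln^3m\to\infty$, $V/n\to\sigma^2$, and $\max_iv_i\to v$. For each $\varepsilon>0$, the fraction of agents with $v_i\ge v-\varepsilon$ stays bounded away from zero.

The conditions on the laws hold when all $P_i$ equal a fixed law. They also hold almost surely when the $f_i$ are drawn i.i.d.

**Theorem 3 (Exact Cost of a Fixed Error).** *Let Assumptions 1 and 2 hold, and fix $s\ge0$. Among broadcast protocols that never use more than*
$$B=(s+o(1))\,\frac{\sigma^2}{2v\ln2}\,\frac{nm}{\ln m}$$
*bits, the least error probability converges to $e^{-s}$.*

**Interpretation:** The exponent $\omega/(1-\omega)$ is the ratio of explained to unexplained variance. Theorem 2 thus gives criterion (1) an operational meaning: a compressor that minimizes mean-square error also attains the best exponent, and no adaptive allocation of bits improves on it. Taking $s=\ln(1/\eta)$ in Theorem 3 gives the formula in the abstract. Taking $s=0$ shows that $o(nm/\ln m)$ bits give vanishing success probability.

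**Remark 1 (Networks without a leader).** Theorems 1 and 2 also hold if the network has a connected dominating set of size $n_0=o(n\omega/\ln m)$, with $\omega=\omega^\star(R)$ in Theorem 2. Its members relay lists and accurately rounded partial sums along a spanning tree. This adds $O(n_0m\ln m)$ expected bits. Rounding moves each test statistic by at most one, while the thresholds tend to infinity. With high probability, this covers the Erdős–Rényi networks of [1] with edge probability $n^{-1/2}$, once $n\ge\ln^5m$.

## III. Error Exponent Analysis

Put $\kappa=(\ln m)^{3/2}/\sqrt n$. We use Cramér's theorem for non-identical bounded summands [23]. If $\xi_1,\dots,\xi_n$ are independent and centered, with $|\xi_i|\le2$ and total variance $W\ge cn$, then
$$\mathbb P\Big(\sum_i\xi_i>y\sqrt W\Big)=\bar\Phi(y)\,e^{O(\kappa)}\quad\text{uniformly for }0\le y\le C\sqrt{\ln m}.\tag{4}$$
Recall that $\bar\Phi(y)e^{y^2/2}$ is decreasing and asymptotic to $1/(y\sqrt{2\pi})$. Since $\kappa=o(\ln m)$, for $c\le u\le C\ln m$ we have
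$$\tau_u^2/V=(2+o(1))\ln m,\qquad\mathbb P\big(\max_\theta S(\theta)\le\tau_u\big)=(1-u/m)^m\le e^{-u}.\tag{5}$$
Under (3), $\kappa=o(\omega\ln m)$.

**Lemma 1 (Screening).** *Fix $\varepsilon\in(0,1/3)$, and let $c\le u\le C\ln m$ and $\omega\le1-c$. Let $(X_i,Y_i)$ be independent pairs with $X_i\sim P_i$, $\mathbb E[X_i|Y_i]=Y_i$, and $\sum_i\mathbb EY_i^2\ge\omega V$. Define $\hat S$ as in Step 2. For large $m$,*
$$\mathbb P(\hat S>\varepsilon\omega\tau_u)\le e^{-\varepsilon^2\omega\ln m/2},$$
$$m\,\mathbb P(S>\tau_u,\ \hat S\le\varepsilon\omega\tau_u)\le u\exp\Big(-(1-3\varepsilon)\frac{\omega\ln m}{1-\omega}+C\kappa\Big).$$

**Lemma 2 (Finishing from a shortlist).** *Fix $a,b>0$, and let $\max\{1,\kappa\}\le h\le a\ln m$. Suppose the leader holds a random set $\Theta_0$, depending arbitrarily on the scores, with $\mathbb E|\Theta_0|\le me^{-bh}$. Then Steps 4 and 5 use at most $Ce^{-ch}nm/\ln m$ expected bits, and*
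$$\mathbb P(\theta^\star\in\Theta_0,\ \hat\theta\ne\theta^\star)\le Ce^{-h}.$$
*The constants do not depend on $h$.*

Write $\Pi$ for the transcript of a protocol, including its public randomness.

**Lemma 3 (Best ratio).**

*(a) For $0\le a\le1$, $\omega^\star(aR)\ge a\,\omega^\star(R)$. Also,*
$$c\min\{R,1\}\le\omega^\star(R)\le\min\{CR,\ 1-c2^{-8R}\}.$$

*(b) A protocol with at most $nmR$ expected bits satisfies $\sum_{i,\theta}\mathbb E\big[\mathbb E(X_i(\theta)|\Pi)^2\big]\le\omega^\star(R)\,mV$.*

*(c) For bounded $R$, there are operators with ratio $\omega^\star(R)-1/m$ that use $nmR+O(n\ln m)$ expected bits.*

**Proof (Theorem 1).** After shuffling, the law of $(X_i(\theta),Z_i(\theta))$ does not depend on $\theta$. These pairs are independent across agents. Conditional expectation minimizes mean-square error, so (2) gives $\sum_i\mathbb EY_i(\theta)^2\ge\omega V$.

Fix $\varepsilon$ and apply Lemma 1 with $u=h$. It gives $\mathbb E|\Theta_0|\le me^{-c\varepsilon^2h}$, so Lemma 2 applies. An error requires that no total exceeds $\tau_h$, or that a total above $\tau_h$ is discarded in Step 3, or that Steps 4 and 5 fail. Hence
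$$\mathbb P(\hat\theta\ne\theta^\star)\le e^{-h}+he^{-(1-3\varepsilon)h+C\kappa}+Ce^{-h}=e^{-(1-3\varepsilon-o(1))h}.$$
Steps 4 and 5 cost $O(nm/\ln m)=o(\omega nm)$ bits. Lemma 3(a,b), applied to Step 1, gives $B\ge c\,\omega nm$. Letting $\varepsilon\to0$ slowly completes the proof. ∎

We next prepare for both converses. Given $\Pi$, the vectors $\mathbf X_1,\dots,\mathbf X_n$ remain independent, because the probability of a transcript factors over the agents. This is the rectangle property [18].

Let $\mathcal F$ be a $\sigma$-field given which $X_1(\theta),\dots,X_n(\theta)$ are independent. Set
$$a_i=\mathbb E[X_i(\theta)|\mathcal F],\quad M=\sum_ia_i,\quad A=\sum_ia_i^2,\quad G=\sum_i\mathbb E[X_i(\theta)^2|\mathcal F]-V.\tag{6}$$
Then $S(\theta)$ has conditional mean $M$ and conditional variance $V+G-A$. For $i\ne j$, we have $\mathbb E[a_ia_j]=\mathbb E[X_i(\theta)X_j(\theta)]=0$. Together with Jensen's inequality, this gives
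$$\mathbb EM^2=\mathbb EA,\qquad\mathbb EG^2\le n.\tag{7}$$

We also append a final round to any protocol. The output is announced, and each agent posts $X_i(\hat\theta)$ rounded up to a multiple of $1/n$. This costs $O(n\ln m)=o(nm/\ln m)$ bits. The transcript then determines a number $\bar S$ with
$$S(\hat\theta)\le\bar S\le S(\hat\theta)+1.\tag{8}$$

**Proof (Theorem 2).** By Lemma 3(a), $\omega^\star(R)$ satisfies (3). Moreover, changing $R$ by a factor $1+o(1)$ changes $\omega^\star/(1-\omega^\star)$ by such a factor. Achievability now follows from Theorem 1 and Lemma 3(c).

For the converse, append the final round, which raises the rate to $R'=(1+o(1))R$. Put $\omega=\omega^\star(R')$ and $h=\omega\ln m/(1-\omega)$. Let $J$ be an independent uniform hypothesis. Use (6) for $\theta=J$ and $\mathcal F=\sigma(\Pi,J)$. Lemma 3(b) gives $\mathbb EA\le\omega V$.

Fix a small $\varepsilon>0$, and put $\tau=\tau_{\varepsilon/8}$ and $x=\tau/\sqrt V$. Consider the $\mathcal F$-measurable event
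$$A\le(1+\varepsilon)\omega V,\qquad M^2\le8\omega V/\varepsilon,\qquad|G|\le\varepsilon\omega V,\qquad\bar S\le\tau+1.\tag{9}$$
By Markov's inequality, the first condition holds with probability at least $\varepsilon/2$. By (7) and (8), the other three fail with probabilities at most $\varepsilon/8$, $o(1)$, and $\varepsilon/8$. Thus (9) has probability at least $\varepsilon/5$ for large $m$.

On (9), the conditional variance $W$ of $S(J)$ is at least $(1-\omega')V$, where $\omega'=(1+2\varepsilon)\omega\le1-c$. Define
$$y=\frac{x+V^{-1/2}+\sqrt{8\omega/\varepsilon}}{\sqrt{1-\omega'}}.$$
Then $M+y\sqrt W\ge\tau+1$, $y\le Cx$, and
$$\frac{y^2-x^2}{2}=\frac{x^2}{2}\,\frac{\omega'}{1-\omega'}+O_\varepsilon(\sqrt h)\le(1+C\varepsilon)h.$$
Apply (4) to both the conditional and the unconditional law. Since $h\to\infty$ and $\kappa=o(h)$, on (9) we obtain
$$\mathbb P(S(J)>\tau+1\mid\mathcal F)\ge\bar\Phi(y)e^{-C\kappa}\ge m^{-1}e^{-(1+C\varepsilon)h}.$$

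Now let
$$N=\mathbf 1\{\bar S\le\tau+1\}\cdot\#\{\theta:S(\theta)>\tau+1\}.$$
The protocol errs whenever $N\ge1$, and we have shown that $\mathbb EN\ge(\varepsilon/5)e^{-(1+C\varepsilon)h}$. Also, $N$ is bounded by a binomial variable of mean at most one, so $\mathbb EN^q\le C_q$ for every fixed integer $q\ge2$. Hölder's inequality gives
$$\mathbb P(\hat\theta\ne\theta^\star)\ge\mathbb P(N\ge1)\ge c_q(\mathbb EN)^{q/(q-1)}.$$
Take logarithms, divide by $h$, and let $m\to\infty$. Then let $q\to\infty$ and $\varepsilon\to0$. ∎

## IV. Fixed-Error Analysis

In this section Assumption 2 holds, so $\kappa\to0$. Put $\lambda=\sqrt{2\ln m/V}$, which tends to zero. The budget in Theorem 3 satisfies
$$\lambda^2v\,B\ln2/m\to s.\tag{10}$$

**Lemma 4 (Posterior tail).** *Fix $u,K>0$. In the setting of (6), uniformly on the event*
$$\lambda|M|\le K,\qquad\lambda^2A\le K,\qquad|G|\le2\sqrt{n\ln m},\tag{11}$$
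*we have*
$$m\,\mathbb P(S(\theta)>\tau_u\mid\mathcal F)=(1+o(1))\,u\,e^{\lambda M-\lambda^2A/2}.$$
*Also, $m\,\mathbb P(S(\theta)>\tau_u-1)\to u$.*

The next lemma combines the duality between sub-Gaussian constants and entropy [20] with channel simulation by rejection sampling [22].

**Lemma 5 (Efficient binary reports).** *Fix a small $\varepsilon>0$. Each agent with $v_i\ge v-\varepsilon$ has a binary channel $X_i\to U_i$ such that $w_i=\mathbb E[\mathbb E(X_i|U_i)^2]$ and its mutual information $I_i$, in nats, satisfy*
$$w_i\ge c_\varepsilon,\qquad w_i\ge2(v-3\varepsilon)I_i.$$
*For $N\le m$ i.i.d. scores, the agent can simulate and post the $N$ channel outputs using $NI_i/\ln2+O(m^{3/4})$ bits. The joint law of scores and outputs is correct up to total variation $O(e^{-c_\varepsilon\sqrt m})$.*

**Proof (Theorem 3, lower bound).** Fix the random seeds so that the error does not increase, and append the final round. There are at most $2^B$ transcripts, with $B$ still satisfying (10).

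We reveal the hypotheses one at a time, as in source coding with feedforward [19]. Let $\mathcal F_\theta$ be generated by $\Pi$ and all scores of hypotheses preceding $\theta$. Conditioning each agent's vector on its own earlier entries preserves independence across agents. We may therefore define $a_i(\theta),M_\theta,A_\theta,G_\theta$ by (6) with $\mathcal F=\mathcal F_\theta$.

*Step 1: the budget limits the explained variance.* Put $\bar v=\max_iv_i$. For a fixed transcript $\pi$, the prediction $a_i(\theta)$ is a function $a_i^\pi(\theta)$ of earlier scores, which we extend by zero where undefined. Under the unconditional law of the scores,
$$\mathbb E\exp\Big(\frac1{\bar v}\sum_{i,\theta}\big[a_i^\pi(\theta)X_i(\theta)-\tfrac12a_i^\pi(\theta)^2\big]\Big)\le1.$$
Markov's inequality and a union bound over $\pi$ show that, with probability at least $1-1/m$,
$$\frac12\sum_\theta A_\theta+\Delta\le\bar v\,(B\ln2+\ln m),\qquad\Delta\triangleq\sum_{i,\theta}a_i(\theta)\big(X_i(\theta)-a_i(\theta)\big).$$
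The terms of $\Delta$ are orthogonal, so $\mathbb E\Delta^2\le nm$. We always have $\lambda^2A_\theta\le C\ln m$. Hence (10) gives
$$\mathbb E\Big(\frac{\lambda^2}{2m}\sum_\theta A_\theta-s\Big)_+\to0.\tag{12}$$

*Step 2: a fraction $\eta=e^{-s}$ of the upper tail remains unresolved.* Both $\sum_\theta S(\theta)$ and the martingale sum $\sum_\theta(S(\theta)-M_\theta)$ have second moment at most $mV$. Thus $\frac\lambda m\sum_\theta M_\theta\to0$ in $L^2$.

Call $\theta$ regular if (11) holds, where $K\ge1$. By (7) and (12), the expected fraction of irregular hypotheses is at most $C/K+o(1)$. By Cauchy–Schwarz, their expected contribution to $\frac\lambda m\sum_\theta|M_\theta|$ is at most $C/\sqrt K+o(1)$.

Fix $u>0$. Lemma 4 and the inequality $e^z\ge e^{-s}(1+s+z)$ give
$$\Lambda_u\triangleq\sum_\theta\mathbb P(S(\theta)>\tau_u\mid\mathcal F_\theta)\ge(1-o(1))\frac{\eta u}{m}\sum_{\theta\text{ regular}}\Big(1+s+\lambda M_\theta-\frac{\lambda^2A_\theta}{2}\Big).$$
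Since $K$ is arbitrary, the preceding estimates imply that $(\eta u-\Lambda_u)_+\to0$ in probability.

Let $\mathcal N_u=\{\max_\theta S(\theta)\le\tau_u\}$. Successive conditioning and $(1-p)e^p\le1$ give $\mathbb E[\mathbf 1_{\mathcal N_u}e^{\Lambda_u}\mid\Pi]\le1$. Consequently, every event $H$ determined by $\Pi$ satisfies
$$\mathbb P(H\cap\mathcal N_u)\le e^{-\eta u}\,\mathbb P(H)+o(1).\tag{13}$$

*Step 3: two applications of (13).* Let $H_u=\{\bar S\le\tau_u\}$, and let $H_0$ be the whole space. These events decrease in $u$. By (8), $H_u\cap\mathcal N_u$ contains $\{\max S\le\tau_u-1\}$, whose probability tends to $e^{-u}$ by Lemma 4. Thus (13) gives
$$\mathbb P(H_u)\ge e^{-(1-\eta)u}-o(1).\tag{14}$$

On the other hand, a correct output on $H_u$ implies $\mathcal N_u$. Put $u_j=j\delta$ for $0\le j\le L$. Apply (13) to each $H_{u_j}\setminus H_{u_{j+1}}$ with $j<L$, and to $H_{u_L}$, using the trivial bound for $j=0$. Summation by parts gives
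$$\mathbb P(\hat\theta=\theta^\star)\le1-\sum_{j=1}^L\big(e^{-\eta u_{j-1}}-e^{-\eta u_j}\big)\mathbb P(H_{u_j})+o(1).$$
Insert (14) and let $m\to\infty$. Then let $\delta\to0$ with $L\delta\to\infty$. We obtain
$$\liminf\mathbb P(\hat\theta\ne\theta^\star)\ge\int_0^\infty\eta e^{-\eta u}e^{-(1-\eta)u}\,du=\eta.\qquad∎$$

**Proof (Theorem 3, upper bound).** We may assume $s>0$. Fix $0<s'<s$, a small $\varepsilon$, and a large constant $h\ge\max\{1,5s\}$. We run a sequential test of Wald's type on each hypothesis.

Number first the agents covered by Lemma 5. Let $n_1$ be the first index with $\lambda^2\sum_{i\le n_1}w_i\ge h$. Then $\lambda^2n_1=O(1)$, so $n_1=O(n/\ln m)$ and enough such agents exist.

Agents $1,\dots,n_1$ in turn post $U_i(\theta)$ for each hypothesis not yet dropped. With $Y_i(\theta)=\mathbb E[X_i(\theta)|U_i(\theta)]$, drop $\theta$ as soon as
$$L_j(\theta)\triangleq\sum_{i\le j}\big(\lambda Y_i(\theta)-\tfrac12\lambda^2Y_i(\theta)^2\big)\le-s'.$$
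An agent's scores are independent of the list it receives. By Lemma 5, we may treat all reports as exact channel outputs, at a total variation cost of $o(1)$. The tests are then i.i.d. across hypotheses. For the analysis, define the reports also after a hypothesis is dropped.

*Cost.* Let $T\le n_1$ be the number of reports posted on a given hypothesis. The increments of $L_j$ are $O(\lambda)$, so $L_T\ge-s'-o(1)$. Optional stopping gives
$$\frac{\lambda^2}{2}\,\mathbb E\sum_{i\le T}w_i=-\mathbb EL_T\le s'+o(1).$$
The variables $\lambda^2\sum_{i\le T}I_i$ are bounded and i.i.d. across hypotheses. By Chebyshev's inequality, Lemma 5, and (10), with probability $1-o(1)$ the bits used are at most
$$\frac{(s'+o(1))\,m}{\lambda^2(v-3\varepsilon)\ln2}=\Big(\frac{s'v}{s(v-3\varepsilon)}+o(1)\Big)B.$$
Choose $\varepsilon$ so that this coefficient is less than one.

*Probability of dropping $\theta^\star$.* Use (6) with $\mathcal F=\sigma(U_1(\theta),\dots,U_j(\theta))$, so that $L_j=\lambda M-\lambda^2A/2$. If $\theta$ is dropped at time $j$, then $L_j=-s'+o(1)$. Also $\lambda^2A\le\lambda^2n_1=O(1)$, and hence $\lambda M=O(1)$. By Hoeffding's inequality, the bound on $G$ in (11) fails for some $j$ with probability at most $2m^{-7}$.

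Define $\varphi_m(u)=m\,\mathbb P(S(\theta)>\tau_u,\ \theta\text{ is dropped})$. Lemma 4, summed over the dropping time, gives $\limsup_m\varphi_m(u)\le ue^{-s'}$ for each fixed $u$. Trivially, $\varphi_m(u)\le u$. Conditioning on the best of the other $m-1$ totals yields
$$\mathbb P(\theta^\star\text{ is dropped})=\int_0^m\varphi_m(u)\Big(1-\frac1m\Big)\Big(1-\frac um\Big)^{m-2}du\le e^{-s'}+o(1).$$
The last step is the reverse Fatou lemma, with dominating function $ue^{-u/2}$.

*Survivors.* The sum $\frac12\lambda^2\sum_{i\le n_1}Y_i^2$ tends to $h/2$ in probability. The centered sum $\lambda\sum_{i\le n_1}Y_i$ has variance $h+o(1)$. Apart from an event of probability $o(1)$, survival requires the latter to exceed $h/4$. Bernstein's inequality therefore bounds the survival probability by $e^{-h/40}$ for large $m$.

Apply Lemma 2 to the survivors, with any agent as leader, and abort if the budget $B$ is about to be exceeded. A fixed fraction of $B$ remains for this phase, while its expected cost is at most $Ce^{-ch}nm/\ln m$. By Markov's inequality, the total error is at most $e^{-s'}+Ce^{-ch}+o(1)$, with $c,C$ independent of $h$. Let $h\to\infty$ and then $s'\uparrow s$. ∎

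## V. Examples

Table I evaluates Theorem 1 for the operators of [1], whenever (3) holds. As in [1], floating-point entries are treated as exact. The last row uses the classical bound $D(R)\le\sigma^22^{-2R}$ for each agent.

*Table I: Guaranteed exponents $E$ in the error bound $m^{-(1-o(1))E}$.*

| Operator | Ratio $\omega$ | Exponent $E$ |
|---|---|---|
| $\mathrm{rand}_k$, $\mathrm{top}_k$ | $k/m$ | $k/(m-k)$ |
| $\mathrm{qsgd}$ with $q$ levels | $\big(1+\min\{m/q^2,\sqrt m/q\}\big)^{-1}$ | $\max\{q^2/m,\ q/\sqrt m\}$ |
| Best operator at rate $R$ | $\omega^\star(R)$ | at least $2^{2R}-1$ |

Thus one bit per agent and hypothesis gives error at most $m^{-3+o(1)}$. When $n\ge\ln^3m$, a single $\mathrm{top}_k$ message with $k\gg m/\ln m$, followed by negligible communication, gives vanishing error. For uniformly distributed scores, $v=\sigma^2$, and the cost in Theorem 3 becomes $(1+o(1))\,nm\log_2(1/\eta)/(2\ln m)$.

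## VI. Conclusions and Future Work

On random conflicting instances, the best mean-square compression ratio determines the optimal error exponent. Learning becomes possible at order $1/\ln m$ bits per agent and hypothesis, and Theorem 3 describes that transition exactly.

These results are asymptotic and average-case, and they do not optimize the number of observations. The rule of [1], by comparison, maintains full beliefs on every connected network and needs no distribution on instances. Our converses hold on all networks, but we have no matching protocol for paths, rings, or tori. The point-to-point constant in Theorem 3 and the regime $n=O(\ln m)$ also remain open.

## Appendix

### A. From Observations to Scores

The function $\ell\mapsto\sum_zf_i(z)\ln\ell(z)$ takes values in $[\ln\alpha,0]$, which gives Assumption 1(a). For (b), choose a symbol with $f_i(z)\ge1/d$. Along any segment that moves mass between this symbol and a fixed second symbol, the function has second derivative at most $-1/d$. The preimage of an interval of length $r$ therefore meets the segment in a set of length $O(\sqrt r)$. Fubini's theorem and the density bound give (b), uniformly in $f_i$.

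The converses hold even if every $f_i$ is public, in which case the observations are private randomness.

For achievability with unknown $f_i$, each agent collects $m^K$ observations and sends its empirical law $\hat f_i$ to the leader, using $O(\ln m)$ bits. The leader returns the agent's assigned rate to precision $1/m$, where needed. Conditional on the observations, the scores computed from $\hat f_i$ satisfy Assumption 1, and we run the protocols on them.

For large fixed $K$, Hoeffding's inequality shows that every score changes by $O(m^{-K/3})$, except with probability $e^{-m}$. By (b), the maximizer then changes with probability at most $Cm^2(nm^{-K/3})^{1/2}$. This is below any prescribed power of $1/m$ when $K$ is large.

The quantities $V/n$, $v_i$, and $\omega^\star(R)$ change by $O(m^{-K/3})$. For $v_i$, this holds because $\sqrt{v_i}$ is a norm on centered variables, bounded by the supremum norm. For $\omega^\star$, compose a channel with the coupling of the two scores and use data processing. These changes do not affect the stated asymptotics.

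### B. Proof of Lemma 1

Since $\mathbb E[X_iY_i]=\mathbb EY_i^2$, the choice of $\beta$ gives $\operatorname{Var}(S-\hat S)=(1-\omega)V$. Since $\beta^2\le2\beta-\beta^2$, it also gives $\operatorname{Var}\hat S\le\omega V$.

Put $x=\tau_u/\sqrt V$. As $\tau_u=o(V)$, Bernstein's inequality bounds the first probability by $e^{-\varepsilon^2\omega x^2/3}$. The first claim follows from (5).

The second event implies $S-\hat S>(1-\varepsilon\omega)\tau_u$. In standard units, this threshold is $y=x(1-\varepsilon\omega)/\sqrt{1-\omega}$, and
$$y^2-x^2\ge(1-2\varepsilon)\,x^2\,\frac{\omega}{1-\omega}.$$
Now apply (4) to $S-\hat S$ and to $S$, use $\bar\Phi(y)\le\bar\Phi(x)e^{-(y^2-x^2)/2}$, and then use (5). ∎

### C. Proof of Lemma 2

Let $Y_i$ be the conditional mean of $X_i$ given its sign. By Assumption 1,
$$\mathbb EY_i^2\ge(\mathbb E|Y_i|)^2=(\mathbb E|X_i|)^2\ge c_1\tag{15}$$
for a constant $c_1\in(0,1/2]$. For a large constant $K$, put $\omega_j=K2^jh/\ln m$. Let $j^*$ be the largest $j\ge1$ with $\omega_j\le c_1$, or zero if there is none.

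In stage $j=1,\dots,j^*$, the leader sends $\Theta_{j-1}$ to the first $n_j=\lceil\omega_jn/c_1\rceil$ agents. They return their signs on this list. Take $Y_i=0$ for all other agents. By (15), Lemma 1 applies with ratio $\omega_j$, $u=h$, and $\varepsilon=1/4$. Let $\Theta_j$ consist of the listed hypotheses that pass this test.

For $K$ large, both bounds in Lemma 1 are at most $e^{-2^jh}$. The test is defined for every hypothesis, listed or not, so no independence between stages is needed. With $b'=\min\{b,1\}$, we get
$$\mathbb E|\Theta_j|\le mp_j,\qquad p_j=e^{-b'2^jh},\qquad0\le j\le j^*.$$
By (5), some stage discards $\theta^\star$ with probability at most $e^{-h}+\sum_{j\ge1}e^{-2^jh}\le Ce^{-h}$.

A subset of size $N$ can be described with $\log_2\binom mN+O(\ln m)\le C(\sqrt{mN}+\ln m)$ bits. By Jensen's inequality, these stages have expected cost at most
$$C\sum_{j=1}^{j^*}n_j\big(m\sqrt{p_{j-1}}+\ln m\big)\le Ce^{-ch}\frac{nm}{\ln m}+Cn\ln m.$$

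By maximality of $j^*$, $p_{j^*}\le m^{-c}$, where we may take $c<1$. All agents now receive $\Theta_{j^*}$ and report their scores on it to precision $m^{-K'}$. Including the announcement of the winner, this costs $O(nm^{1-c}\ln m)$ expected bits.

Rounding can change the winner only if two totals differ by at most $2nm^{-K'}$. By Assumption 1(b), this has probability at most $Cm^2(nm^{-K'})^{1/2}\le m^{-a}\le e^{-h}$ for large fixed $K'$. Since $h\le a\ln m$, all costs have the claimed form after decreasing $c$. ∎

### D. Proof of Lemma 3

(a) Erasing $U_i$ independently with probability $1-a$ multiplies both information and explained variance by $a$. This proves the first claim. Together with the sign reports in (15), it gives the lower bound on $\omega^\star$. Pinsker's inequality gives $\mathbb E[\mathbb E(X_i|U_i)^2]\le CI(X_i;U_i)$, so $\omega^\star(R)\le CR$.

Let $\hat X_i=\mathbb E(X_i|U_i)$ and $e_i=\mathbb E(X_i-\hat X_i)^2$. The event $(X_i-\hat X_i)^2\le2e_i$ has probability at least $1/2$. Under the product of the marginals, its probability is at most $Ce_i^{1/4}$. Data processing gives
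$$I(X_i;U_i)\ge\tfrac18\log_2(1/e_i)-C.$$
Convexity then yields $\sum_ie_i\ge cn2^{-8R}$.

(b) Let $J$ be an independent uniform hypothesis, and regard $(J,\Pi)$ as an observation of $X_i(J)$. Independence of the scores gives
$$\sum_iI\big(X_i(J);J,\Pi\big)=\frac1m\sum_{i,\theta}I\big(X_i(\theta);\Pi\big)\le\frac1mI(\mathbf X_1,\dots,\mathbf X_n;\Pi)\le nR.$$
The last step holds because, given the public randomness, the transcripts form a prefix-free set. Now apply the definition of $\omega^\star$.

(c) With public randomness, any channel $X\to U$ can be simulated exactly by a prefix-free message of expected length at most $I(X;U)+\log_2(I(X;U)+1)+5$ [21]. Choose channels within $1/m$ of the supremum. Apply this result to $m$ independent uses of each, and let $Q_i$ return the coordinatewise conditional means. ∎

### E. Proof of Lemma 4

Put $x=\tau_u/\sqrt V$ and $y=(\tau_u-M)/\sqrt{V+G-A}$. On (11), both $(A-G)/V$ and $M^2/V$ are $O(1/\ln m)$, and $\lambda^2G=O(\kappa)$. By (5), $\tau_u/V=(1+o(1))\lambda$. Expanding gives
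$$\frac{y^2-x^2}{2}=-\lambda M+\frac{\lambda^2A}{2}+o(1),\qquad\frac yx\to1.$$
Since $\kappa\to0$, (4) shows that the ratio of conditional to unconditional tail probability is $(1+o(1))\bar\Phi(y)/\bar\Phi(x)$. This proves the first claim. The second follows in the same way, because lowering $\tau_u$ by one changes $x^2$ by $O(\lambda)$. ∎

### F. Proof of Lemma 5

Let $\psi(t)=\ln\mathbb Ee^{tX_i}$. Uniformly over the agents, $\psi(t)\le|t|$ and $2\psi(t)/t^2=\operatorname{Var}X_i+O(|t|)$. We can therefore choose $t$ with
$$c_\varepsilon\le|t|\le C,\qquad v'\triangleq2\psi(t)/t^2\ge v-2\varepsilon.$$
Convexity gives $|\psi'(t)|\ge\psi(t)/|t|\ge c_\varepsilon$.

For a small constant $p$, set $\mathbb P(U_i=1|X_i)=pe^{tX_i-\psi(t)}$. Then $\mathbb P(U_i=1)=p$ and $\mathbb E[X_i|U_i=1]=\psi'(t)$, so $w_i\ge p\psi'(t)^2$. Moreover,
$$I_i=p\big(t\psi'(t)-v't^2/2\big)+O(p^2)\le\frac{p\psi'(t)^2}{2v'}+O(p^2).$$
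Taking $p$ small in terms of $\varepsilon$ proves both inequalities. All transition probabilities of this channel are bounded away from zero.

For the simulation, put $\Gamma=\exp(NI_i+m^{3/4})$. Publicly draw $\lceil m\Gamma\rceil$ independent candidates from the marginal law of the output vector. Let $r(\mathbf u)$ be the ratio of the conditional probability of $\mathbf u$, given the scores, to its marginal probability. The agent accepts a candidate with probability $(r/\Gamma)\mathbf 1\{r\le\Gamma\}$. It posts the first accepted index, or the first index if none is accepted. This has the stated length.

Given the scores, let $\rho$ be the probability that a true channel output has $r>\Gamma$. An accepted candidate has the true output law conditioned on $r\le\Gamma$. No candidate is accepted with probability at most $e^{-m(1-\rho)}$. The total variation error is thus at most
$$\mathbb E\big[\rho+e^{-m(1-\rho)}\big]\le3\,\mathbb E\rho+e^{-m/2}.$$
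Under the true joint law, $\ln r$ is a sum of $N$ bounded i.i.d. terms with mean $I_i$. Hoeffding's inequality gives $\mathbb E\rho\le e^{-c_\varepsilon\sqrt m}$. ∎
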